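# A Short Proof and a Correction of the Minimax Rate for Block Bandable Covariance Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Block bandable matrices model covariances that decay in both directions of a spatial grid. Li, Ding and Dy (2017) stated a minimax rate for this class under the Frobenius norm, attained by double tapering. In this paper, we give a short, self-contained derivation of the minimax risk for every sample size and every grid. It yields their upper bound at full strength. Their matching lower bound is false in general. We determine exactly when it holds, prove it there, and obtain the correct rate in all other cases. Double tapering remains rate optimal, with bandwidths that do not depend on the size of the grid.

**Keywords:** covariance estimation, minimax rate, spatial data

## 1. Introduction

Estimating a large covariance matrix from few observations requires some structure, and decay with distance is among the most natural choices. For variables on a line, Bickel and Levina (2008) analyzed banding. Cai et al. (2010) found the minimax rates for polynomial decay, and Xue and Zou (2013) treated general decay functions.

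For variables on a grid, Zhang et al. (2023) studied separable covariances. Sun et al. (2026) obtained spectral and Frobenius minimax rates for general multi-bandable classes, using estimators that include double tapering. Our subject is the earlier result of Li, Ding and Dy (2017), hereafter LDD. For $n$ observations on a grid of $p=p_1p_2$ sites and decay exponents $\alpha,\beta>1$, their Theorem 2 bounds the risk of double tapering by a multiple of

$$
r^*=n^{-\frac{(2\alpha-1)(2\beta-1)}{4\alpha\beta-1}}\,p_1^{\frac{2\beta-1}{4\alpha\beta-1}}\,p_2^{\frac{2\alpha-1}{4\alpha\beta-1}}\ \wedge\ \frac pn. \tag{1}
$$

Their Corollary 7 asserts that $r^*$ is the minimax rate.

**That corollary cannot be proved as stated, because its lower bound is false.** In this paper, we show that the minimax rate is

$$
r=\frac{\big(p_2\wedge n^{1/(2\alpha)}\big)\big(p_1\wedge n^{1/(2\beta)}\big)}{n}. \tag{2}
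$$

We always have $r\le r^*$, so LDD's Theorem 2 follows in full. The two rates have the same order exactly when $p_2=O(n^{1/(2\alpha)})$ and $p_1=O(n^{1/(2\beta)})$.

The upper bound takes one entrywise inequality and one integral. It needs no norm compression, splitting into regions or optimization over bandwidths. The lower bound pairs matrices that differ in one sign and applies the Cauchy–Schwarz inequality. This replaces LDD's passage through total variation, Kullback–Leibler divergence and a Taylor expansion of the log determinant.

The ingredients are classical. The entrywise analysis and the perturbations of size $n^{-1/2}$ follow Cai et al. (2010). Summing the smaller of squared signal and noise variance is the hyperrectangle principle of Donoho et al. (1990). The pairing is the idea behind the lemma of Assouad (1983), and the two-point bound goes back to Le Cam (1973). Hypercube arguments in which only most vertices are admissible appear, for example, in Acharya et al. (2023). In view of Sun et al. (2026), we claim no priority for the rate (2), and we have not compared our proof with those in their supplement. Our contributions are the short argument and the correction.

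## 2. Block Bandable Covariance Estimation

In this section, we fix the class and the estimator. The symbols $\wedge$ and $\vee$ denote minimum and maximum, and $\|\cdot\|$ is the operator norm.

### 2.1. The Block Bandable Class

Fix $\alpha,\beta>1$, $M>0$ and $0<\varepsilon<1$. The grid has $p_1$ rows and $p_2$ columns. For sites $u=(s,i)$ and $v=(t,j)$, let $\sigma_{uv}$ be entry $(i,j)$ of the block $\Sigma^{st}$, and put

$$
d_{uv}=|i-j|^{2\alpha}\vee|s-t|^{2\beta}.
$$

The class $\mathscr B$ consists of the covariance matrices whose diagonal blocks have eigenvalues in $[\varepsilon,1/\varepsilon]$ and which satisfy

$$
\sigma_{uv}^2\le M^2/d_{uv}\qquad(u\ne v). \tag{3}
$$

Condition (3) is LDD's bound $|\sigma_{uv}|\le M(|i-j|^{-\alpha}\wedge|s-t|^{-\beta})$.

This is the class that LDD use in their proofs. Their displayed definition has slightly different quantifiers. Section 4.2 shows that the literal reading would invalidate their upper bound and would not rescue their lower bound.

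### 2.2. Double Tapering

We observe independent $X_1,\dots,X_n\sim N(0,\Sigma)$ and set $\tilde\Sigma=n^{-1}\sum_h X_hX_h^\top$. Let $\omega:[0,\infty)\to[0,1]$ equal one near zero and vanish for large arguments. We use LDD's estimator with the following bandwidths:

$$
\hat\sigma_{uv}=w_{uv}\tilde\sigma_{uv},\qquad
w_{uv}=\omega\Big(\frac{|i-j|}{k}\Big)\,\omega\Big(\frac{|s-t|}{l}\Big),\qquad
k=n^{\frac1{2\alpha}},\quad l=n^{\frac1{2\beta}}. \tag{4}
$$

These are the distances at which the bound (3) falls to the order $1/n$ of the sampling variance. Note that $kl=n^\gamma$, where $\gamma=\frac1{2\alpha}+\frac1{2\beta}<1$.

## 3. Statistical Error

In this section, we bound the risk of (4) and then prove a matching bound for all estimators. Both hold for all $n,p_1,p_2\ge1$. Constants $C$, and those implicit in $\asymp$, depend only on $\alpha,\beta,M,\varepsilon$ and $\omega$.

### 3.1. Upper Bound

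Entry $(u,v)$ has risk at most $C/(n\vee d_{uv})$, as Appendix A verifies. The following lemma sums these bounds.

**Lemma 1** *For every site $u$,*

$$
\sum_v\frac1{n\vee d_{uv}}\le\frac{9r}{1-\gamma}.
$$

**Proof** Let $N(z)$ count the sites $v$ with $d_{uv}\le z$. They form a rectangle, so for $z\ge n$,

$$
N(z)\le\big(p_2\wedge3z^{1/(2\alpha)}\big)\big(p_1\wedge3z^{1/(2\beta)}\big)\le 9nr\,(z/n)^\gamma .
$$

The sum equals $\int_n^\infty N(z)z^{-2}\,dz$, which is at most $9r/(1-\gamma)$. ■

This gives the upper bound (proof in Appendix A).

**Theorem 2 (Upper Bound)** *The estimator (4) satisfies*

$$
\sup_{\mathscr B}\ \mathbb E\,\frac1p\|\hat\Sigma-\Sigma\|_F^2\le Cr .
$$

To compare $r$ with $r^*$, put

$$
x=\frac{p_2}k,\qquad y=\frac{p_1}l,\qquad a=\frac{2\alpha-1}{4\alpha\beta-1},\qquad b=\frac{2\beta-1}{4\alpha\beta-1}.
$$

Then $0<a,b<1$, $k^{1-a}=n^b$ and $l^{1-b}=n^a$. The exponent of $n$ in the first term of (1) is $a+b-1$. Hence

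$$
r=\frac{kl}{n}(x\wedge1)(y\wedge1),\qquad r^*=\frac{kl}{n}\,(x^ay^b\wedge xy).
$$

Since $x=(x\wedge1)(x\vee1)$, both $x$ and $x^a$ are at least $(x\wedge1)(x\vee1)^a$. The same holds for $y$ and $b$, so

$$
1\le(x\vee1)^a(y\vee1)^b\le\frac{r^*}{r}\le(x\vee1)(y\vee1). \tag{5}
$$

In particular, Theorem 2 implies LDD's upper bound.

### 3.2. Lower Bound

We use two elementary facts (proofs in Appendix B). The first keeps our matrices positive definite. The second says that an entry cannot be estimated more accurately than order $n^{-1/2}$.

**Lemma 3** *At least two thirds of the symmetric $m\times m$ matrices $A$ with entries $\pm1$ satisfy $\|A\|\le8\sqrt m$.*

**Lemma 4** *Suppose that $\Sigma_+,\Sigma_-\succeq I/2$ agree except at $(u,v)$ and $(v,u)$, where they differ by $2\delta>0$. The case $u=v$ is allowed. If $n\delta^2\le1/8$, the mean squared errors $e_+,e_-$ of any estimator of $\sigma_{uv}$ under the two models satisfy $e_++e_-\ge\delta^2$.*

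To construct the test family, set

$$
m_1=\lfloor p_1\wedge l\rfloor,\quad m_2=\lfloor p_2\wedge k\rfloor,\quad m=m_1m_2,\quad
\tau=M\wedge\frac{1-\varepsilon}{16},\quad \delta=\frac\tau{\sqrt n}.
$$

Then $nr/4\le m\le n$. Place $q=\lfloor p_1/m_1\rfloor\lfloor p_2/m_2\rfloor\ge p/(4m)$ disjoint $m_1\times m_2$ tiles in the grid. Let $\mathscr G$ be the set of sign matrices that satisfy the bound of Lemma 3. Listing the sites tile by tile, with uncovered sites last, define

$$
\mathscr F=\big\{I_p+\delta\operatorname{diag}(A_1,\dots,A_q,0):\ A_1,\dots,A_q\in\mathscr G\big\}.
$$

Within a tile $d_{uv}\le n$, so every $\Sigma\in\mathscr F$ satisfies (3). Also $\|\Sigma-I_p\|\le8\tau\le(1-\varepsilon)/2$, so all eigenvalues of $\Sigma$ lie in $[\varepsilon\vee\frac12,\,1/\varepsilon]$. The same is then true of its diagonal blocks, and $\mathscr F\subset\mathscr B$.

**Theorem 5 (Lower Bound)** *Every estimator $\hat\Sigma$ satisfies*

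$$
\max_{\mathscr F}\ \mathbb E\,\frac1p\|\hat\Sigma-\Sigma\|_F^2\ge\frac{\tau^2}{64}\,r .
$$

**Proof** Fix sites $u,v$ in the same tile, and flip the common sign at $(u,v)$ and $(v,u)$. This is an involution on the symmetric sign matrices, so it sends at most $|\mathscr G^c|\le|\mathscr G|/2$ members of $\mathscr G$ outside $\mathscr G$. Thus at least half of $\mathscr F$ splits into pairs to which Lemma 4 applies.

The average of $\mathbb E(\hat\sigma_{uv}-\sigma_{uv})^2$ over $\mathscr F$ is therefore at least $\delta^2/4$. Sum over the $qm^2\ge pm/4$ ordered pairs $(u,v)$ and divide by $p$. The average risk is at least $m\delta^2/16\ge\tau^2r/64$. ■

Theorems 2 and 5, together with (5), give the main result.

**Corollary 6** *For all $n,p_1,p_2\ge1$,*

$$
\inf_{\hat\Sigma}\sup_{\mathscr B}\ \mathbb E\,\frac1p\|\hat\Sigma-\Sigma\|_F^2\ \asymp\
\frac{\big(p_2\wedge n^{1/(2\alpha)}\big)\big(p_1\wedge n^{1/(2\beta)}\big)}{n},
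$$

*and the estimator (4) attains this rate. The minimax risk is always $O(r^*)$. Along a sequence of problems, it has order $r^*$ if and only if $p_2=O(n^{1/(2\alpha)})$ and $p_1=O(n^{1/(2\beta)})$.*

## 4. Counterexamples to the Published Statement

In this section, we locate the error in LDD and check that it does not depend on how the class is read. Nothing here is needed for Corollary 6. We take $\alpha=\beta=2$ throughout.

### 4.1. The Lower Bound

Let $n$ be a perfect square and $p_1=p_2=\sqrt n$. Then $r=n^{-1/2}$ and $r^*=n^{-2/5}$, so Theorem 2 alone contradicts LDD's Corollary 7.

The faulty step is the inclusion of their test family $\mathscr B_2$ in the class, asserted after their equation (11). Here their bandwidths are $n^{3/10}$. The family has entries of order $n^{-1/2}$ at that distance, where the decay condition permits only $O(n^{-3/5})$.

Their auxiliary Theorem 6, a lower bound over $\mathscr B_2$ itself, also fails in general. For $p_1=p_2=n^2$, their bandwidths are $n^{3/5}$ and the asserted bound has order $n^{1/5}$. A member of $\mathscr B_2$ has identity diagonal blocks, and its other entries lie in $\{0,\delta\}$ with $\delta$ of order $n^{-1/2}$. If it is a covariance matrix, testing it on the vector equal to $1$ on grid row $s$, $-1$ on row $t\ne s$ and zero elsewhere gives $\sum_{i,j}\Sigma^{st}_{ij}\le p_2$. Hence $\|\Sigma^{st}\|_F^2\le\delta p_2$. At most $2p_1n^{3/5}$ off-diagonal blocks are nonzero, so the constant estimator $I_p$ has normalized loss $O(n^{1/10})$.

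### 4.2. The Literal Definition

Read literally, LDD's equation (1) imposes decay only when both $i\ne j$ and $s\ne t$. It also imposes the eigenvalue bounds on off-diagonal blocks. Their proofs follow neither convention: they apply decay within rows and columns, and their test family contains $I_p$.

The claimed lower bound still fails under the literal reading. Use $\tilde\sigma_{uv}$ when $u$ and $v$ share a row or column, and use (4) otherwise. By Appendix A, the risk is at most $C\{r+(p_1+p_2)/n\}$. For $p_1=p_2=\sqrt n$ this is $O(n^{-1/2})=o(r^*)$, whatever is assumed about the eigenvalues of off-diagonal blocks.

Their upper bound would fail as well. The literal class contains the positive definite matrix with $\Sigma^{ss}=I$ and $\Sigma^{st}=\varepsilon I$ for $s\ne t$. For any fixed weight $w$, each entry equal to $\varepsilon$ has risk at least

$$
(1-w)^2\varepsilon^2+\frac{w^2}{n}\ge\frac{\varepsilon^2}{2n}.
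$$

Double tapering therefore has risk at least $\varepsilon^2(p_1-1)/(2n)$. For $p_1=p_2=n$ this stays away from zero, while $r^*=n^{-1/5}$.

## 5. Conclusions

Up to constants, the minimax Frobenius risk for block bandable matrices is $1/n$ times the number of entries per row that may be as large as the sampling noise. Counting those entries gives the upper bound, and flipping their signs gives the lower bound. LDD's conclusion that double tapering is rate optimal holds with the bandwidths (4). Their formula is sharp exactly when the minimax rate is $p/n$.

## Appendix A. Proof of Theorem 2

The entry $\tilde\sigma_{uv}$ is unbiased, with variance $(\sigma_{uu}\sigma_{vv}+\sigma_{uv}^2)/n\le2/(\varepsilon^2n)$. Since

$$
d_{uv}/n=(|i-j|/k)^{2\alpha}\vee(|s-t|/l)^{2\beta},
$$

there are constants $0<c_0\le1\le c_1$ such that $w_{uv}=1$ when $d_{uv}\le c_0n$, and $w_{uv}=0$ when $d_{uv}>c_1n$. Adding variance and squared bias, and using (3), we get

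$$
\mathbb E(\hat\sigma_{uv}-\sigma_{uv})^2
\le\frac{2}{\varepsilon^2n}\mathbf 1\{d_{uv}\le c_1n\}+\sigma_{uv}^2\mathbf 1\{d_{uv}>c_0n\}
\le\frac{C}{n\vee d_{uv}}.
$$

Sum over $v$ by Lemma 1 and average over $u$. ■

**Remark.** LDD's bound for their own bandwidths is equally direct. For arbitrary $k,l\ge1$, each row has at most $Ckl$ nonzero weights. Bias requires $|i-j|>ck$ or $|s-t|>cl$, for a constant $c>0$. By (3), the risk is at most

$$
C\big(kl/n+p_1k^{1-2\alpha}+p_2l^{1-2\beta}\big).
$$

If $k<1$, each row has at most $Cp_1$ nonzero weights and the second term covers their variance. The case $l<1$ is symmetric. The bandwidths in LDD's equation (20) make all three terms equal to the first term of (1), and omitting the taper gives $Cp/n$.

## Appendix B. Proofs of Lemmas 3 and 4

**Proof of Lemma 3** This is the standard net argument (Vershynin, 2018, Sections 4.2 and 4.4). The unit sphere of $\mathbb R^m$ has a $1/4$-net $\mathcal N$ with at most $9^m$ points, and $\|A\|\le2\max_{z\in\mathcal N}|z^\top Az|$ for symmetric $A$.

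Choose the symmetric sign matrix $A$ uniformly. For a unit vector $z$, the form $z^\top Az$ is a weighted sum of independent signs, and its squared weights total

$$
\sum_u z_u^4+4\sum_{u<v}z_u^2z_v^2\le2.
$$

Hoeffding's inequality gives $\mathbb P(|z^\top Az|>4\sqrt m)\le2e^{-4m}$. Therefore

$$
\mathbb P(\|A\|>8\sqrt m)\le2(9e^{-4})^m\le18e^{-4}<1/3.\qquad■
$$

**Proof of Lemma 4** Write $\Sigma_\pm=S\pm D$ and $H=S^{-1/2}DS^{-1/2}$. Then $S\succeq I/2$, so $\|H\|\le2\delta$, and $H$ has rank at most two. Let $f_\pm$ be the joint densities of the sample and put $\rho=\int\sqrt{f_+f_-}$. The Gaussian integral, with $(\Sigma_+^{-1}+\Sigma_-^{-1})/2=\Sigma_+^{-1}S\Sigma_-^{-1}$, gives

$$
\rho^2=\left(\frac{\det\Sigma_+\det\Sigma_-}{(\det S)^2}\right)^{n/2}
=\det(I-H^2)^{n/2}\ge(1-4\delta^2)^n\ge1-4n\delta^2\ge\frac12 .
$$

Let $T$ be the estimator and $\sigma_\pm$ the two values of the entry. Multiply $2\delta\le|T-\sigma_+|+|T-\sigma_-|$ by $\sqrt{f_+f_-}$ and integrate. By Cauchy–Schwarz,

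$$
2\delta\rho\le\sqrt{e_+}+\sqrt{e_-}\le\sqrt{2(e_++e_-)}.
$$

Thus $e_++e_-\ge2\delta^2\rho^2\ge\delta^2$. ■
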